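# LIPSCHITZ-LIKE STATIONARY POINT MAPPINGS WITH NONUNIQUE MULTIPLIERS AND EXACT SECOND-ORDER CHAIN RULES IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a Lipschitz-like stationary point mapping is locally single-valued and Lipschitz continuous, even when the Lagrange multipliers are not unique, for two classes of parametric programs with $\mathcal C^2$ data in arbitrary Banach spaces. The first class consists of composite problems whose outer function reduces to a sublinear one, with nondegeneracy required only jointly in the decision variable and the parameter. The second consists of programs with $L^\infty$-valued inequality constraints and right-hand side perturbations, where no reducibility is needed. In both cases we assume Robinson's constraint qualification and include tilts among the parameters. We assume no local optimality, reflexivity, or compactness. We also study the chain rule for the normal partial second-order subdifferential with a surjective inner derivative. On a separable Banach space it is an equality for all lower semicontinuous outer functions and all such inner mappings if and only if the space contains no copy of $\ell^1$. For reflexive intermediate spaces, the known weak\* extensibility condition is necessary as well as sufficient.

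**Key words.** variational analysis, stationary point mappings, Lipschitz-like property, nonunique multipliers, partial second-order subdifferentials, weak\* extensibility

**AMS subject classifications.** 49J53, 49J52, 90C31, 46B20

## 1 Introduction

This paper concerns stability and second-order calculus for parametric optimization in Banach spaces. Its starting point is the work of Mordukhovich, Nam and Nhi [14]. They obtained exact chain rules for partial second-order subdifferentials under *reduction* and *partial nondegeneracy* conditions, together with sufficient conditions for the *Lipschitz-like* (Aubin) property of stationary point mappings. That property allows several branches of stationary points to pass through the reference point. In applications one wants a single Lipschitzian branch, so it is important to know when the weaker property already yields it.

In finite dimensions this question has a long history. Dontchev and Rockafellar [4] proved the equivalence for variational inequalities over polyhedra, and Ioffe [7] gave a variational proof of their theorem. Karush–Kuhn–Tucker (KKT) systems of second-order cone and semidefinite programs were treated at local minimizers in [3, 2]. Ma and Sun [12] then covered all $\mathcal C^2$-cone reducible sets by means of topological degree. Further criteria are due to Gfrerer and Outrata [5] and, for definable functions, to Ouyang and Milzarek [17].

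Two obstacles separate these results from general stationary point mappings. First, degree theory and induction on the dimension are not available in arbitrary Banach spaces. Second, the Lipschitz-like property of the *KKT mapping* forces nondegeneracy and uniqueness of the multiplier [10], whereas the *stationary point mapping* can be Lipschitzian without either; see [9] for nonlinear programs. In that situation the problem cannot be reduced to one linearized KKT system.

Our *main results*, Theorems 5.4 and 5.5, overcome both obstacles at once. We consider the problem

$$\text{minimize }\ f(x,y)+\sigma\big(G(x,y)\big)-\langle v,x\rangle\ \text{ over }\ x\in X, \tag{1.1}$$

with parameters $(y,v)\in Y\times X^*$, where $f$ and $G$ are $\mathcal C^2$ and $\sigma$ is lower semicontinuous (l.s.c.) and sublinear. Under Robinson's constraint qualification, a Lipschitz-like stationary point mapping of (1.1) is locally single-valued in each of the following cases:

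- $G(\bar x,\bar y)=0$ and the *full* derivative $\nabla G(\bar x,\bar y)$ is surjective. This covers canonically perturbed programs over $\mathcal C^2$-cone reducible sets.
- The constraints are $g(x)+y\le0$ in $L^\infty$. This covers arbitrary, possibly infinite, systems of inequalities with $\mathcal C^2$ data in the supremum norm.

The proof compares the *critical values* of two competing stationary points. We drive one of them to the set where $G=0$ while keeping the two critical values apart, and we show that a point of this set has no competitor. Degeneracy is handled by a nonsmooth version of the symmetry of mixed derivatives: Lipschitzian dependence of stationary points on $y$ gives Lipschitzian control of the multipliers with respect to $v$.

Our *second goal* is to determine the scope of the exact chain rule in [14, Theorem 3.2]. For the normal second-order subdifferential, equality is proved there under a weak\* extensibility assumption. We show that this assumption is necessary when the intermediate space is reflexive. We also show that the separable spaces on which equality always holds are exactly those not containing $\ell^1$.

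Section 2 collects the definitions. Section 3 treats the chain rule and is independent of the later sections. Section 4 studies critical values and multipliers, and Section 5 proves the stability theorems. Section 6 records the limits of the results.

All spaces are real Banach spaces. Products carry the sum norm, and $\mathbb B$ denotes the closed unit ball. We freely use Ekeland's variational principle and the theorems of Lyusternik–Graves and Robinson–Ursescu; see [1, 13].

## 2 Basic Definitions and Preliminaries

We use the terminology of [13, 14]. For $\Omega\subset X$, $x\in\Omega$, and $\varepsilon\ge0$, put

$$\widehat N_\varepsilon(x;\Omega):=\Big\{x^*\in X^*\ \Big|\ \limsup_{x'\to x,\ x'\in\Omega}\frac{\langle x^*,x'-x\rangle}{\|x'-x\|}\le\varepsilon\Big\}.$$

The normal cone $N(\bar x;\Omega)$ consists of the weak\* limits of sequences $x_k^*\in\widehat N_{\varepsilon_k}(x_k;\Omega)$ with $x_k\to\bar x$ and $\varepsilon_k\downarrow0$. It generates the limiting subdifferential $\partial\varphi$ through the epigraph. Equivalently, $\partial\varphi(\bar x)$ consists of the weak\* limits of $\varepsilon_k$-subgradients at points $x_k\to\bar x$ with $\varphi(x_k)\to\varphi(\bar x)$.

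The *normal partial second-order subdifferential* of $\psi\colon X\times Y\to(-\infty,\infty]$ is

$$\partial^2_{N,x}\psi(\bar x,\bar y,\bar v)(w):=\big\{(x^*,y^*)\ \big|\ (x^*,y^*,-w)\in N\big((\bar x,\bar y,\bar v);\operatorname{gph}\partial_x\psi\big)\big\},\quad w\in X^{**}.$$

We write $\partial_N^2$ when there is no parameter.

Let $g\colon X\times Y\to Z$ be $\mathcal C^2$, let $B:=\nabla_xg(\bar x,\bar y)$ be surjective, and let $\bar u\in\partial\varphi(\bar z)$ with $\bar z:=g(\bar x,\bar y)$. By [14, Theorem 3.2], for all $w\in X^{**}$,

$$\begin{aligned}\partial^2_{N,x}(\varphi\circ g)(\bar x,\bar y,B^*\bar u)(w)\subset{}&\big(\nabla^2_{xx}\langle\bar u,g\rangle(\bar x,\bar y)^*w,\ \nabla^2_{xy}\langle\bar u,g\rangle(\bar x,\bar y)^*w\big)\\&+\nabla g(\bar x,\bar y)^*\,\partial^2_N\varphi(\bar z,\bar u)(B^{**}w).\end{aligned}\tag{2.1}$$

The same theorem gives equality if the range of $B^*$ is *weak\* extensible* in $X^*$, a notion from [15]. We restate it as follows.

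**Definition 2.1 (liftable sequences and exact operators).** *Let $B\colon X\to Z$ be a bounded linear surjection. A sequence in $Z^{**}$ is* LIFTABLE *if it is the image under $B^{**}$ of a weak\* null sequence in $X^{**}$. The operator $B$ is* EXACT *if* (2.1) *is an equality for every l.s.c. function $\varphi$, every $\mathcal C^2$ mapping $g$ with $\nabla_xg(\bar x,\bar y)=B$, and all $\bar u$ and $w$.*

Weak\* extensibility of the range of $B^*$ means that every weak\* null sequence in $Z^{**}$ has a liftable subsequence. Since $B^{**}$ is open, adding a norm null sequence does not affect liftability.

A mapping $F\colon P\rightrightarrows X$ is *Lipschitz-like* around $(\bar a,\bar x)\in\operatorname{gph}F$ if there are neighborhoods $O$ of $\bar a$ and $V$ of $\bar x$, and a constant $l$, such that

$$F(a)\cap V\subset F(a')+l\|a-a'\|\mathbb B\quad\text{for all }a,a'\in O.$$

It has a *Lipschitzian single-valued localization* there if $a\mapsto F(a)\cap V$ is single-valued and Lipschitz continuous on $O$ for some such neighborhoods. This holds exactly when $F$ is Lipschitz-like and $F(a)$ has at most one point near $\bar x$ for every $a$ near $\bar a$.

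Now consider (1.1) with $G\colon X\times Y\to W$ and a proper l.s.c. sublinear function $\sigma$ on $W$. Put $C:=\partial\sigma(0)$. Then

$$\sigma(z)=\sup_{\lambda\in C}\langle\lambda,z\rangle,\qquad\partial\sigma(z)=\{\lambda\in C\mid\langle\lambda,z\rangle=\sigma(z)\}.\tag{2.2}$$

Let $L(x,y,\lambda):=f(x,y)+\langle\lambda,G(x,y)\rangle$. For a triple $p=(x,y,v)$, write $z(p):=G(x,y)$ and define the *multiplier set*

$$\Lambda(p):=\{\lambda\in\partial\sigma(z(p))\mid\nabla_xL(x,y,\lambda)=v\}.$$

The *stationary point mapping* and the set of stationary triples are

$$S(y,v):=\{x\in X\mid\Lambda(x,y,v)\ne\emptyset\},\qquad\Gamma:=\{p\mid\Lambda(p)\neq\emptyset\}.\tag{2.3}$$

## 3 Exact Second-Order Chain Rules in Banach Spaces

We first show that the chain rule itself forces a lifting property.

**Theorem 3.1 (necessity of lifting for the exact chain rule).** *If a surjection $B\colon X\to Z$ is exact, then every weakly null sequence in $Z$ has a liftable subsequence. In particular, when $Z$ is reflexive, $B$ is exact if and only if the range of $B^*$ is weak\* extensible in $X^*$.*

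**Proof.** Let $(h_k)$ be weakly null in $Z$. Norm null subsequences are liftable, so we may assume that $\inf_k\|h_k\|>0$. Then $Z$ is infinite-dimensional. Choose linearly independent $e,a\in Z$ with biorthogonal functionals $e^*,a^*$. After a norm null perturbation and the removal of finitely many terms, we may also assume that $\langle e^*,h_k\rangle=\langle a^*,h_k\rangle=0$. There is then a bounded sequence $h_k^*\in Z^*$ with $\langle h_k^*,h_k\rangle=1$ and $\langle h_k^*,e\rangle=0$.

Consider the planes $P_k:=\{k^{-1}a+se+th_k\mid s,t\in\mathbb R\}$. Define

$$\varphi(k^{-1}a+se+th_k):=\phi_k(s,t):=k^{-2}\sin(ks)\sin(kt).$$

Put $\varphi:=0$ on the line $\mathbb Re$ and $\varphi:=\infty$ elsewhere. If points of $P_{k_j}$ with $k_j\to\infty$ converge in norm, their components $t_jh_{k_j}$ converge in norm and are weakly null. The limit therefore lies on $\mathbb Re$. Thus $\operatorname{dom}\varphi$ is closed and $\varphi$ is continuous on it, so $\varphi$ is l.s.c.

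Each $P_k$ is relatively open in $\operatorname{dom}\varphi$, which gives

$$\partial\varphi(k^{-1}a+se+th_k)=\big\{u\in Z^*\ \big|\ (\langle u,e\rangle,\langle u,h_k\rangle)=\nabla\phi_k(s,t)\big\}.\tag{3.1}$$

On the line we have

$$\partial\varphi(se)=\{u\in Z^*\mid\langle u,e\rangle=0\}.\tag{3.2}$$

Indeed, "$\subset$" follows from $|\partial_s\phi_k|\le1/k$. Conversely, if $\langle u,e\rangle=0$, then the functionals $u+(k^{-1}\sin(ks)-\langle u,h_k\rangle)h_k^*$ belong to $\partial\varphi(k^{-1}a+se)$ and converge to $u$.

Since $s-\partial_t\phi_k(s,t)=o(|s|+|t|)$, formula (3.1) shows that $(e^*,-h_k)\in\widehat N_0((k^{-1}a,0);\operatorname{gph}\partial\varphi)$. Hence $e^*\in\partial_N^2\varphi(0,0)(0)$. Exactness, applied to $g=B$, gives

$$B^*e^*\in\partial^2_N(\varphi\circ B)(0,0)(0).$$

Put $\mathcal G:=\operatorname{gph}\partial(\varphi\circ B)$. By the first-order chain rule for surjections [13, Proposition 1.112], $\mathcal G=\{(x,B^*u)\mid u\in\partial\varphi(Bx)\}$. We thus obtain $\varepsilon_j\downarrow0$, points $(x_j,B^*u_j)\to(0,0)$ in $\mathcal G$, and

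$$(x_j^*,-w_j)\in\widehat N_{\varepsilon_j}\big((x_j,B^*u_j);\mathcal G\big),\qquad x_j^*\xrightarrow{w^*}B^*e^*,\qquad w_j\xrightarrow{w^*}0.$$

Fix $\xi$ with $B\xi=e$, so that $\langle x_j^*,\xi\rangle\to1$. If $Bx_j\in\mathbb Re$, then by (3.2) the set $\mathcal G$ contains the line $(x_j+\mathbb R\xi)\times\{B^*u_j\}$. This forces $|\langle x_j^*,\xi\rangle|\le\varepsilon_j\|\xi\|$. Consequently $Bx_j\in P_{k_j}$ for large $j$, and $k_j\to\infty$. We may assume that $(k_j)$ is increasing. Put

$$\omega_j:=B^{**}w_j,\qquad\alpha_j:=\langle\omega_j,e^*\rangle,\qquad\beta_j:=\langle\omega_j,h^*_{k_j}\rangle.$$

Note that $\alpha_j\to0$.

By (3.1), we remain in $\mathcal G$ when we add to $u_j$ any functional $u$ vanishing at $e$ and $h_{k_j}$. Hence $|\langle\omega_j,u\rangle|\le\varepsilon_j\|B\|\|u\|$ for such $u$. Applying this to $u-\langle u,e\rangle e^*-\langle u,h_{k_j}\rangle h^*_{k_j}$ with arbitrary $u\in Z^*$ yields

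$$\|\omega_j-\alpha_je-\beta_jh_{k_j}\|=O(\varepsilon_j).\tag{3.3}$$

Again by (3.1), $\mathcal G$ contains a smooth curve through $(x_j,B^*u_j)$ with velocity

$$\big(\xi,\ B^*(\partial_{ss}\phi_{k_j}\,e^*+\partial_{st}\phi_{k_j}\,h^*_{k_j})\big).$$

The second derivatives of $\phi_k$ are bounded by $1$. Testing the normal along this curve gives

$$|\langle x_j^*,\xi\rangle|\le|\alpha_j|+|\beta_j|+O(\varepsilon_j),$$

so $\liminf_j|\beta_j|\ge1$. Therefore $w_j/\beta_j$ is weak\* null, and (3.3) gives $\|h_{k_j}-B^{**}(w_j/\beta_j)\|\to0$. Thus $(h_{k_j})$ is liftable.

When $Z$ is reflexive, weak\* null sequences in $Z^{**}$ are just weakly null sequences in $Z$. The last assertion now follows from the equality case of (2.1). $\triangle$

The next proof uses two classical results.

- A separable space contains no isomorphic copy of $\ell^1$ if and only if the unit ball of its bidual is weak\* sequentially compact (Odell and Rosenthal [16]).
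- If $w_k\to0$ weak\* in $(\ell^\infty)^*$ and $a_k\to0$ weakly in $\ell^\infty$, then $\langle w_k,a_k\rangle\to0$. This combines the Grothendieck and Dunford–Pettis properties of $\ell^\infty$ [6].

The link between $\ell^1$ and the lifting of weakly Cauchy sequences goes back to Lohman [11].

**Theorem 3.2 (exact chain rules and copies of $\ell^1$).** *The following hold for every Banach space $X$.*

(i) *If $X$ contains an isomorphic copy of $\ell^1$, then some quotient mapping defined on $X$ is not exact.*

(ii) *If $X$ contains no such copy, then every surjection from $X$ onto a separable or reflexive space is exact.*

*In particular, for separable $X$, all surjections defined on $X$ are exact if and only if $X$ contains no copy of $\ell^1$.*

**Proof.** For (i), let $X_0\subset X$ be isomorphic to $\ell^1$, and let $T\colon X_0\to\ell^2$ be a surjection with kernel $K$. Let $B\colon X\to X/K$ be the quotient mapping. Choose $x_k\in X_0$ with $Tx_k=e_k$, where $(e_k)$ is the standard basis of $\ell^2$. Since $T$ induces an isomorphism of $X_0/K$ onto $\ell^2$, the sequence $(Bx_k)$ is weakly null.

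Suppose that $Bx_k=B^{**}w_k$ along a subsequence, with $(w_k)$ weak\* null. Then $w_k-x_k\in\ker B^{**}=K^{\perp\perp}$. Hence $(w_k)$ is a weak\* null sequence in $X_0^{\perp\perp}\cong(\ell^\infty)^*$, and $T^{**}w_k=e_k$. The sequence $(T^*e_k)$ is weakly null in $X_0^*\cong\ell^\infty$. This gives the contradiction $1=\langle w_k,T^*e_k\rangle\to0$. By Theorem 3.1, $B$ is not exact.

For (ii), let $B\colon X\to Z$ be such a surjection and let $(\omega_k)$ be weak\* null in $Z^{**}$. In both cases the sequence lies in $Z_0^{**}$ for a separable closed subspace $Z_0\subset Z$. Take bounded preimages of a dense sequence in the unit ball of $Z_0$. Their closed span $X_0$ is separable and satisfies $BX_0=Z_0$.

Choose a bounded sequence $w_k\in X_0^{**}$ with $B^{**}w_k=\omega_k$. By the Odell–Rosenthal theorem, a subsequence converges weak\* to some $w$, and $B^{**}w=0$. The elements $w_k-w$ lift the corresponding subsequence of $(\omega_k)$. The range of $B^*$ is therefore weak\* extensible, and $B$ is exact. $\triangle$

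Thus (2.1) can be strict on $\ell^1$, $L^1[0,1]$, and $C[0,1]$, even for linear inner mappings.

## 4 Critical Values and Multipliers

We return to (1.1) and fix $\bar p=(\bar x,\bar y,0)$. Let $U$ be the closed ball of radius $R>0$ about $\bar p$. Through Proposition 5.3 we assume that the following hold with some $\kappa\ge1$.

**(H1)** On $U$, the data $f$ and $G$ are $\mathcal C^2$ with first and second derivatives bounded by $\kappa$, and $\Lambda(p)\subset\kappa\mathbb B$.

**(H2)** On $U$, we have $\mathbb B\subset\nabla_yG(x,y)(\kappa\mathbb B)$.

**(H3)** If $p=(x,y,v)\in\Gamma\cap U$ and $\|y'-y\|+\|v'-v\|\le R$, then there is $p'=(x',y',v')\in\Gamma$ with

$$\|p'-p\|\le\kappa\big(\|y'-y\|+\|v'-v\|\big).$$

We call such a point $p'$ a *continuation* of $p$ to $(y',v')$. Hypothesis (H3) expresses the Lipschitz-like property of $S$ and makes no assertion about multipliers.

Fix a function $\omega(r)\ge r$, tending to zero as $r\downarrow0$, that bounds the oscillation of $\nabla^2f$ and $\nabla^2G$ on the ball of radius $r$ about $(\bar x,\bar y)$. The letters $c,c_1,c_2$ denote positive constants depending only on $\kappa$, and $c$ may change from line to line.

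For $p=(x,y,v)\in\Gamma$, define the *critical value* and the set of parameter gradients by

$$m(p):=f(x,y)+\sigma(G(x,y))-\langle v,x\rangle,\qquad\Pi(p):=\{\nabla_yL(x,y,\lambda)\mid\lambda\in\Lambda(p)\}.$$

The expansion below is the analogue for critical values of the familiar max formula for optimal value functions; cf. [1, Chapter 4].

**Lemma 4.1 (expansion of critical values).** *The set $\Gamma\cap U$ is closed, $m$ is continuous on it, and each $\Pi(p)$ with $p\in\Gamma\cap U$ is convex and weak\* compact. For $p,p'\in\Gamma\cap U$, $\lambda\in\Lambda(p)$, and $\lambda'\in\Lambda(p')$, we have*

$$m(p')-m(p)\ge\langle\nabla_yL(x,y,\lambda),y'-y\rangle-\langle v'-v,x\rangle-c\|p'-p\|^2,\tag{4.1}$$

$$\|\lambda'-\lambda\|\le c\big(\|\nabla_yL(x',y',\lambda')-\nabla_yL(x,y,\lambda)\|+\|p'-p\|\big).\tag{4.2}$$

*Suppose further that $p_t=(x_t,y_t,v_t)\in\Gamma\cap U$ satisfies $x_t=x+O(t)$, $y_t=y+t\eta+o(t)$, and $v_t=v+te+o(t)$ as $t\downarrow0$. Then*

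$$m(p_t)=m(p)+t\Big[\max_{\pi\in\Pi(p)}\langle\pi,\eta\rangle-\langle e,x\rangle\Big]+o(t).\tag{4.3}$$

**Proof.** Let $p_k\in\Gamma\cap U$ converge to $p$, and let $\lambda_k\in\Lambda(p_k)$. By (H1), the sequence $(\lambda_k)$ has weak\* cluster points. Each such point $\lambda$ belongs to $C$ and satisfies $\nabla_xL(x,y,\lambda)=v$. Passing to the limit along a subnet in $\sigma(z(p_k))=\langle\lambda_k,z(p_k)\rangle$ gives $\sigma(z(p))\le\langle\lambda,z(p)\rangle$. Hence $\lambda\in\Lambda(p)$ by (2.2), and $\Gamma\cap U$ is closed. The sets $\Lambda(p)$ are convex, bounded, and weak\* closed, which gives the assertion about $\Pi(p)$.

By (2.2),

$$m(p)=L(x,y,\lambda)-\langle v,x\rangle,\qquad m(p')\ge L(x',y',\lambda)-\langle v',x'\rangle.$$

Taylor's formula and $\nabla_xL(x,y,\lambda)=v$ yield (4.1). Using (4.1) in both directions shows that $m$ is continuous. Estimate (4.2) follows from (H1) and the inequality $\|\lambda'-\lambda\|\le\kappa\|\nabla_yG(x,y)^*(\lambda'-\lambda)\|$, which is a consequence of (H2).

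The inequality "$\ge$" in (4.3) follows from (4.1). For the converse, apply (4.1) at $p_t$ with some $\lambda_t\in\Lambda(p_t)$ to get

$$\frac{m(p_t)-m(p)}t\le\langle\nabla_yL(x,y,\lambda_t),\eta\rangle-\langle e,x\rangle+o(1).$$

Along any sequence $t\downarrow0$, the weak\* cluster points of $\lambda_t$ lie in $\Lambda(p)$. This completes the proof. $\triangle$

The next lemma replaces nondegeneracy. It shows that *every* multiplier can be followed under a tilt, at the price of a negligible change of $y$.

**Lemma 4.2 (continuation of multipliers).** *Let $p=(x,y,v)\in\Gamma\cap\operatorname{int}U$, let $\lambda\in\Lambda(p)$, and let $e\in X^*$ be a unit vector. For all small $t>0$ there are $p'=(x',y',v+te)\in\Gamma$ and $\lambda'\in\Lambda(p')$ such that*

$$\|y'-y\|\le t^2,\qquad\|x'-x\|+\|\lambda'-\lambda\|\le ct.$$

**Proof.** Take an integer $n\ge1/t$ and put $\tau:=t/n\le t^2$. Successive continuations give points

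$$p_j=(x_j,y,v+j\tau e)\in\Gamma,\qquad p_0=p,\qquad\|p_{j+1}-p_j\|\le\kappa\tau.$$

All points used below lie within $O(t)$ of $p$, and hence in $U$. Put $\pi:=\nabla_yL(x,y,\lambda)$. On the complete metric space

$$M:=\{q=(x_q,y_q,v+te)\in\Gamma\mid\|q-p_n\|\le\tau\},$$

consider the continuous function $\Phi(q):=m(q)-\langle\pi,y_q-y\rangle$. We claim that

$$\Phi(q)\ge\Phi(p_n)-c_1t\tau\quad\text{for all }q\in M.\tag{4.4}$$

Fix $q\in M$ and put $q_n:=q$. For $j<n$, let $q_j$ be a continuation of $p_j$ to $(y_q,v+j\tau e)$. Then $\|q_j-p_j\|\le\kappa\tau$ for all $j\le n$, and so $\|q_{j+1}-q_j\|\le3\kappa\tau$.

The $Y$-component is constant along each of the two chains. Applying (4.1) in both directions, we see that each of the increments

$$m(p_{j+1})-m(p_j),\qquad m(q_{j+1})-m(q_j)$$

differs from $-\tau\langle e,x_j\rangle$ by at most $c\tau^2$. Summing over $j$ and then applying (4.1) to $p$ and $q_0$ gives

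$$m(q)-m(p_n)\ge m(q_0)-m(p)-2cn\tau^2\ge\langle\pi,y_q-y\rangle-c_1t\tau.$$

This proves (4.4).

Ekeland's principle now provides $p'=(x',y',v+te)\in M$ with $\|p'-p_n\|\le\tau/2$ and

$$\Phi(q)\ge\Phi(p')-2c_1t\|q-p'\|\quad\text{for all }q\in M.$$

For any $\eta\in Y$ and small $s>0$, a continuation of $p'$ to $(y'+s\eta,v+te)$ belongs to $M$. Inserting it and using (4.3), we obtain

$$\langle\pi,\eta\rangle\le\max_{\pi'\in\Pi(p')}\langle\pi',\eta\rangle+2c_1\kappa t\|\eta\|\quad\text{for all }\eta\in Y.$$

The right-hand side is the support function of the convex weak\* compact set $\Pi(p')+2c_1\kappa t\,\mathbb B$. That set therefore contains $\pi$. Since $\|p'-p\|\le(\kappa+1)t$, estimate (4.2) yields the required multiplier $\lambda'$. Finally, $\|y'-y\|\le\tau\le t^2$. $\triangle$

## 5 Single-Valuedness of Stationary Point Mappings

Call $p_1=(x_1,y,v)$ and $p_2=(x_2,y,v)$ in $\Gamma$ a *competing pair* if $x_1\ne x_2$. For two stationary triples with the same parameters, put

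$$\ell(p_1,p_2):=m(p_1)-m(p_2).$$

We first exclude competitors where $G$ vanishes. Steps with a similar role appear, with finite-dimensional proofs, in [7, Theorem 5.6] and [12, Section 3].

**Lemma 5.1 (uniqueness at the vertex).** *There is $r>0$, depending only on $R$, $\kappa$, and $\omega$, such that $z(p_1)\ne0$ for every competing pair $p_1,p_2\in\bar p+r\mathbb B$.*

**Proof.** Suppose that $z(p_1)=0$. Pick $\lambda_i\in\Lambda(p_i)$ and put

$$k:=x_2-x_1,\qquad B:=\nabla_xG(x_1,y),\qquad H:=\nabla^2_{xx}L(x_1,y,\lambda_2).$$

The equalities $\nabla_xL(x_i,y,\lambda_i)=v$ and $G(x_1,y)=0$ give

$$\|Hk-B^*(\lambda_1-\lambda_2)\|+\|z(p_2)-Bk\|\le c\,\omega(r)\|k\|.\tag{5.1}$$

Since $\lambda_2\in C=\partial\sigma(0)$, it is a multiplier at the triple

$$\tilde p:=\big(x_1,y,\nabla_xL(x_1,y,\lambda_2)\big).$$

We have $\|\tilde p-p_1\|\le c\|k\|$, so $\tilde p\in\Gamma\cap\operatorname{int}U$ for small $r$.

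Choose a unit vector $e\in X^*$ with $\langle e,k\rangle=\|k\|$, and apply Lemma 4.2 to $\tilde p$, $\lambda_2$, and $e$. Write the resulting primal point as $x_1+d_t$, its multiplier as $\lambda_2+\mu_t$, and its $G$-value as $z_t$. Then $\|d_t\|+\|\mu_t\|\le ct$. Because $y$ changes by at most $t^2$,

$$te=Hd_t+B^*\mu_t+o(t),\qquad z_t=Bd_t+o(t).$$

Pair the first equality with $k$. The symmetry of $H$ and (5.1) give

$$t\|k\|\le\langle\lambda_1-\lambda_2,z_t\rangle+\langle\mu_t,z(p_2)\rangle+c\,\omega(r)t\|k\|+o(t).$$

By (2.2), the first two terms on the right satisfy

$$\langle\lambda_1-\lambda_2,z_t\rangle\le\sigma(z_t)-\langle\lambda_2,z_t\rangle=\langle\mu_t,z_t\rangle=O(t^2),$$

$$\langle\mu_t,z(p_2)\rangle=\langle\lambda_2+\mu_t,z(p_2)\rangle-\sigma(z(p_2))\le0.$$

Dividing by $t$ and letting $t\downarrow0$, we get $\|k\|\le c\,\omega(r)\|k\|$. This is impossible once $c\,\omega(r)<1$. $\triangle$

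Next we move a competing pair toward the vertex without increasing $\ell$.

**Lemma 5.2 (descent toward the vertex).** *There is $r>0$, depending only on $R$, $\kappa$, and $\omega$, with the following property. Let $p_1,p_2\in\bar p+r\mathbb B$ be a competing pair with $z(p_1)\ne0$. For all small $t>0$ there is a competing pair $p_1',p_2'$ such that*

$$\|p_1'-p_1\|+\|p_2'-p_2\|\le c_2t,\qquad\|z(p_1')\|\le\|z(p_1)\|-\frac t2,\qquad\ell(p_1',p_2')\le\ell(p_1,p_2).$$

**Proof.** Put $k:=x_2-x_1$ and $z_1:=z(p_1)$. Fix $\lambda_2\in\Lambda(p_2)$ and let $\pi_2:=\nabla_yL(x_2,y,\lambda_2)$. By weak\* compactness there is $\lambda_1\in\Lambda(p_1)$ such that $\pi_1:=\nabla_yL(x_1,y,\lambda_1)$ is a point of $\Pi(p_1)$ nearest to $\pi_2$. Put $\rho:=\|\pi_1-\pi_2\|$.

By separation, choose $\eta'\in Y$ and $e'\in X^*$ of norm at most one such that

$$\max_{\pi\in\Pi(p_1)}\langle\pi-\pi_2,\eta'\rangle\le-\frac\rho2,\qquad\langle e',k\rangle=-\|k\|.\tag{5.2}$$

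If $\rho=0$, take $\eta'=0$.

By (H2), there is $\eta$ with $\|\eta\|\le\kappa$ and $\nabla_yG(x_1,y)\eta=-z_1/\|z_1\|$. The Lyusternik–Graves theorem gives

$$y_t=y+t\eta+o(t)\quad\text{with}\quad G(x_1,y_t)=\big(1-t/\|z_1\|\big)z_1.$$

Put

$$v_t:=\nabla_xL(x_1,y_t,\lambda_1)=v+te+o(t),\qquad e:=\nabla_y\nabla_xL(x_1,y,\lambda_1)\eta.$$

Since $\partial\sigma$ is constant on open rays, $q_t:=(x_1,y_t,v_t)$ belongs to $\Gamma$ for small $t$.

Set $\theta:=1/(4\kappa^2)$. Let $p_1'$ and $p_2'$ be continuations of $q_t$ and $p_2$, respectively, to the parameter

$$(y_t+t\theta\eta',\ v_t+t\theta e').$$

For small $t$ they form a competing pair and satisfy the first asserted estimate. The second follows from

$$\|z(p_1')-z(q_t)\|\le\kappa\|p_1'-q_t\|\le2\kappa^2\theta t=t/2.$$

It remains to estimate $\ell$. All $\lambda\in\Lambda(p_1)$ take the same value $\sigma(z_1)$ at $z_1$. Hence $\langle\pi,\eta\rangle=\langle\pi_1,\eta\rangle$ for every $\pi\in\Pi(p_1)$. Applying (4.3) at $p_1$ and $p_2$ and using (5.2), we get

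$$\lim_{t\downarrow0}\frac{\ell(p_1',p_2')-\ell(p_1,p_2)}t\le\langle\pi_1-\pi_2,\eta\rangle+\langle e,k\rangle-\frac\theta2\big(\rho+\|k\|\big).\tag{5.3}$$

Furthermore,

$$\langle\pi_1-\pi_2,\eta\rangle=-\frac{\sigma(z_1)-\langle\lambda_2,z_1\rangle}{\|z_1\|}+\big\langle\nabla_yL(x_1,y,\lambda_2)-\nabla_yL(x_2,y,\lambda_2),\eta\big\rangle.$$

The first term is nonpositive by (2.2). By the symmetry of second derivatives, the second differs from $-\langle\nabla_y\nabla_xL(x_1,y,\lambda_2)\eta,k\rangle$ by at most $c\,\omega(r)\|k\|$. Recalling the definition of $e$, we obtain

$$\langle\pi_1-\pi_2,\eta\rangle+\langle e,k\rangle\le c\big(\omega(r)+\|\lambda_1-\lambda_2\|\big)\|k\|\le c\,\omega(r)\big(\rho+\|k\|\big).$$

The last step uses (4.2) and $\|k\|\le2r\le2\omega(r)$. If $c\,\omega(r)<\theta/2$, the right-hand side of (5.3) is negative. $\triangle$

**Proposition 5.3 (uniform uniqueness near the vertex).** *Under* (H1)–(H3) *there is $r_0>0$, depending only on $R$, $\kappa$, and $\omega$, such that no competing pair satisfies*

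$$\|p_i-\bar p\|<r_0\quad\text{and}\quad\|z(p_i)\|<r_0\qquad(i=1,2).\tag{5.4}$$

**Proof.** Take $r<R$ for which Lemmas 5.1 and 5.2 both hold, and put $r_0:=r/(1+4c_2)$. Suppose that a competing pair satisfies (5.4). Interchanging its points if necessary, we have $\ell(p_1,p_2)\le0$.

Choose $e\in X^*$ with $\langle e,x_2-x_1\rangle<0$ and continue both points to $(y,v+te)$. For small $t>0$ this preserves (5.4), and by (4.3) it makes $\ell$ negative. We may therefore assume that $\ell_0:=\ell(p_1,p_2)<0$.

Let $\mathcal P$ be the set of pairs $(q_1,q_2)$ of points in $\Gamma\cap(\bar p+r\mathbb B)$ that have equal parameters and satisfy $\ell(q_1,q_2)\le\ell_0$. By Lemma 4.1, $\mathcal P$ is complete in the sum metric $d$. Since $\ell_0<0$, all its elements are competing pairs.

Apply Ekeland's principle to $\|z(q_1)\|$ on $\mathcal P$, starting from $(p_1,p_2)$. It gives $(\hat p_1,\hat p_2)\in\mathcal P$ within distance $4c_2\|z(p_1)\|$ of $(p_1,p_2)$ such that

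$$\|z(q_1)\|\ge\|z(\hat p_1)\|-\frac1{4c_2}\,d\big((q_1,q_2),(\hat p_1,\hat p_2)\big)\quad\text{on }\mathcal P.\tag{5.5}$$

By the choice of $r_0$, both $\hat p_i$ lie in the interior of $\bar p+r\mathbb B$. Lemma 5.1 shows that $z(\hat p_1)\ne0$. For small $t$, Lemma 5.2 then produces a pair in $\mathcal P$ at distance at most $c_2t$ for which $\|z(q_1)\|$ has decreased by at least $t/2$. This contradicts (5.5). $\triangle$

We can now prove the first main theorem.

**Theorem 5.4 (single-valuedness without partial nondegeneracy).** *Let $X$, $Y$, and $W$ be Banach spaces. Let $f$ and $G$ be $\mathcal C^2$ around $(\bar x,\bar y)$, let $\sigma$ be proper, l.s.c., and sublinear, and let $\bar x\in S(\bar y,0)$. Assume that $G(\bar x,\bar y)=0$, that $\nabla G(\bar x,\bar y)\colon X\times Y\to W$ is surjective, and that Robinson's constraint qualification holds:*

$$\nabla_xG(\bar x,\bar y)X+\operatorname{dom}\sigma=W.\tag{5.6}$$

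*Then the mapping $S$ in* (2.3) *is Lipschitz-like around $((\bar y,0),\bar x)$ if and only if it has a Lipschitzian single-valued localization there.*

**Proof.** Only the "only if" part needs proof. Introduce an additional parameter $a\in X$ and replace the data by $f(x+a,y)$ and $G(x+a,y)$. The new stationary point mapping is $S(y,v)-a$. It is again Lipschitz-like, and the derivative of the new inner mapping with respect to $(y,a)$ is surjective. We may thus assume that $\nabla_yG(\bar x,\bar y)$ is surjective. Then (H2) and (H3) hold for large $\kappa$ and small $R$.

To verify (H1), put $B:=\nabla_xG(\bar x,\bar y)$. The multifunction

$$(\xi,\alpha)\mapsto\{z-B\xi\mid\sigma(z)\le\alpha\}$$

has a closed convex cone as its graph and is onto by (5.6). By the Robinson–Ursescu theorem, there is $\beta>0$ such that every unit vector of $W$ has the form $z-B\xi$ with $\|\xi\|\le\beta$ and $\sigma(z)\le\beta$. Hence

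$$\|\lambda\|\le\beta\big(1+\|B^*\lambda\|\big)\quad\text{for all }\lambda\in C.$$

For $\lambda\in\Lambda(x,y,v)$ we also have

$$\|B^*\lambda\|\le\|v-\nabla_xf(x,y)\|+\|B-\nabla_xG(x,y)\|\,\|\lambda\|.$$

Together these inequalities bound the multipliers uniformly near $\bar p$. Thus (H1) holds after adjusting $\kappa$ and $R$.

Since $z(p)\to0$ as $p\to\bar p$, Proposition 5.3 excludes competing pairs near $\bar p$. With the Lipschitz-like property, this gives the required localization. $\triangle$

To compare with [14], consider $\varphi\circ g$, where $\varphi=\sigma\circ h$ near $\bar z=g(\bar x,\bar y)$ for a $\mathcal C^2$ mapping $h$ with $h(\bar z)=0$ and $\nabla h(\bar z)$ surjective. Such representations are those of decomposable functions [19] and cone reducible sets [1]. For $G=h\circ g$, the surjectivity assumption of Theorem 5.4 reads

$$\nabla g(\bar x,\bar y)(X\times Y)+\ker\nabla h(\bar z)=Z.$$

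This is the nondegeneracy condition of [14, Definition 3.4] with the full derivative in place of $\nabla_xg$. It holds automatically for additive perturbations $g(x)+y$.

The cone of nonpositive functions in $L^\infty$ is in general not reducible in this way, because inactive constraints may be arbitrarily close to active. The uniformity in Proposition 5.3 allows us to treat it nevertheless. Taking the counting measure below covers systems of inequalities indexed by an arbitrary set.

**Theorem 5.5 (single-valuedness for infinite systems of inequalities).** *Let $X$ be a Banach space and $(T,\mu)$ a measure space. Let $f\colon X\to\mathbb R$ and $g\colon X\to L^\infty(T)$ be $\mathcal C^2$ around $\bar x$. Let $S$ be the stationary point mapping* (2.3) *of*

$$\text{minimize }\ f(x)-\langle v,x\rangle\ \text{ subject to }\ g(x)+y\le0,\qquad(y,v)\in L^\infty(T)\times X^*,$$

*with multipliers in $L^\infty(T)^*$. Assume that $\bar x\in S(0,0)$ and that $g(\bar x)+\nabla g(\bar x)\xi\le-\alpha$ for some $\xi\in X$ and $\alpha>0$. Then $S$ is Lipschitz-like around $((0,0),\bar x)$ if and only if it has a Lipschitzian single-valued localization there.*

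**Proof.** Suppose that $S$ is Lipschitz-like. Multipliers are positive functionals vanishing at $g(x)+y$. For $p$ near $\bar p$ we have $g(x)+y+\nabla g(x)\xi\le-\alpha/2$, and hence

$$\tfrac\alpha2\|\lambda\|\le\langle\nabla f(x)-v,\xi\rangle\quad\text{for all }\lambda\in\Lambda(p).$$

Thus (H1)–(H3) hold with some $R$, $\kappa$, and $\omega$.

For a measurable set $E\subset T$, let $\Gamma_E$ be the set of stationary triples of the problem that retains only the constraints on $E$. If $g(x)+y$ is bounded above by a negative constant on $T\setminus E$, then all multipliers vanish on $L^\infty(T\setminus E)$. In that case

$$(x,y,v)\in\Gamma\iff(x,y|_E,v)\in\Gamma_E,\tag{5.7}$$

and the two triples have the same multipliers.

Extend each parameter $y\in L^\infty(E)$ by the constant $-R/2$ on $T\setminus E$. This extension preserves distances. If $\|x-\bar x\|\le R/(4\kappa)$, then $g(x)-R/2\le-R/4$, so (5.7) applies. It follows that the reduced problem satisfies (H1)–(H3) about $(\bar x,0,0)$ with the same $\kappa$ and $\omega$, and with radius $R/(8\kappa^2)$. Proposition 5.3 therefore provides a number $r_0>0$ that is *independent of $E$*.

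Now choose $E:=\{g(\bar x)\ge-r_0/2\}$. For $(x,y,v)$ close enough to $\bar p$,

$$g(x)+y\le-r_0/4\ \text{ on }T\setminus E,\qquad\|(g(x)+y)|_E\|_\infty<r_0.$$

By (5.7), a competing pair of the original problem sufficiently near $\bar p$ would give a competing pair of the reduced problem satisfying (5.4). No such pair exists, and the theorem follows. $\triangle$

As a consequence, the partial second-order subdifferential test for the Lipschitz-like property also decides single-valuedness.

**Corollary 5.6 (second-order characterization of Lipschitzian localization).** *In the setting of Theorem 5.4, let all the spaces be finite-dimensional and put $\psi:=f+\sigma\circ G$. Then $S$ has a Lipschitzian single-valued localization around $((\bar y,0),\bar x)$ if and only if*

$$(0,y^*)\in\partial^2_{N,x}\psi(\bar x,\bar y,0)(w)\ \Longrightarrow\ y^*=0,\ w=0.$$

**Proof.** By (5.6) and the chain rule [18, Theorem 10.6], the set $\Gamma$ agrees with $\operatorname{gph}\partial_x\psi$ near $\bar p$. It is locally closed by the first part of the proof of Lemma 4.1, which uses only the boundedness of the multipliers. The displayed implication is therefore the coderivative criterion $D^*S((\bar y,0),\bar x)(0)=\{0\}$ for the Lipschitz-like property [18, Theorem 9.40]. Apply Theorem 5.4. $\triangle$

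The following examples illustrate the assumptions of Theorem 5.4.

**Example 5.7 (a stable saddle point with nonunique multipliers).** Let $x=(a,b)\in\ell^2\times\ell^2$, and fix a nonzero $u\in\ell^2$ with $u\ge0$. Consider the cost

$$\tfrac12\|a\|^2-\tfrac12\|b\|^2+\langle u,a\rangle$$

under the constraints $a\ge y^1$ and $a\ge y^2$. The assumptions of Theorem 5.4 hold at the origin. The mapping

$$S(y,v)=\big\{\big(\max\{v^1-u,\,y^1,\,y^2\},\ -v^2\big)\big\}$$

is Lipschitz continuous. Yet the multipliers at the origin are all pairs $\lambda^1,\lambda^2\ge0$ with $\lambda^1+\lambda^2=u$, and the Hessian has an infinite-dimensional negative subspace.

**Example 5.8 (failure without surjectivity or sublinearity).** This example is in the spirit of the piecewise quadratic examples in [8]. On $\mathbb R^2$, let

$$\psi(x):=\max\{x_1^2-4x_2^2,\ x_2^2-4x_1^2\}=5\max\{x_1^2,x_2^2\}-4(x_1^2+x_2^2).$$

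The graph of $\partial\psi$ consists of eight planar cones joined cyclically, and each projects injectively to the $v$-plane.

As $x$ passes from $(1,-1)$ to $(1,1)$, the gradient turns clockwise from $(2,8)$ to $(2,-8)$. At $(1,1)$ the subgradients continue clockwise to $(-8,2)$. This quarter of the graph accounts for a rotation through $3\pi/2$, so the whole graph winds three times around the origin. Hence $S=(\partial\psi)^{-1}$ is Lipschitz-like, while $S(v)$ has three points for every $v\ne0$.

The first representation of $\psi$ satisfies every assumption of Theorem 5.4 except the surjectivity of $\nabla G$. The second, with $G$ the identity, satisfies every assumption except that the convex outer function is not sublinear.

## 6 Concluding Remarks

For the programs covered by Theorems 5.4 and 5.5, every sufficient condition for the Lipschitz-like property of $S$ in $(y,v)$ is also sufficient for a unique Lipschitzian branch of stationary points. This holds whether or not the multipliers are unique.

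The optimization structure is essential in infinite dimensions. The inverse of the backward shift on $\ell^2$ is Lipschitz-like and nowhere single-valued. Thus the result of [12] for arbitrary generalized equations does not extend to Banach spaces without further assumptions.

We have not proved a counterpart of Theorem 5.5 for degenerate inequality constraints in $L^p$ with $p<\infty$ at nonreducible points. In Section 3, the case of intermediate spaces that are neither separable nor reflexive remains open when $X$ contains no copy of $\ell^1$.
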